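# INTEGRATED SQUARE OF A DENSITY: ASYMPTOTIC NORMALITY WITHOUT THE HOEFFDING DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Delatte (2026) that the kernel U-statistic estimator of $\int_{\mathbb R}f_0^2(x)\,dx$ is asymptotically normal when the density $f_0$ is bounded and the bandwidth satisfies $h_n\to0$ and $n^2h_n\to\infty$. We do not split the estimator into linear and quadratic parts, and we invoke no central limit theorem. One conditional first-moment bound and one Taylor expansion show that the characteristic function nearly solves $\varphi'(t)=-t\varphi(t)$, in all bandwidth regimes at once. The random variance that appears in the expansion is, up to a negligible term, the unbiased variance estimator. Its rate of convergence therefore follows from the same bound, with no smoothness assumption.

**Keywords:** U-statistic; kernel density estimator; Stein's method; variance estimation

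## 1 Introduction

### 1.1 Motivation and results overview

The integrated square of a density is the standard example of a functional whose rate of estimation changes with the smoothness $s$ of the nuisance parameter. Bickel and Ritov (1988) showed that the best rate is $\sqrt n$ for $s>1/4$ and $n^{4s/(4s+1)}$ for $s\le1/4$. Giné and Nickl (2008) showed that a kernel U-statistic $U_n$ attains both rates. Inference also requires a limit law, which the main theorem of Delatte (2026, Proposition 3.1) provides: for a bounded density, the standardized estimator is asymptotically normal whenever $n^2h_n\to\infty$.

The original proof splits $U_n$ into its two Hoeffding components. It obtains their joint normality from the theorem of Eubank and Wang (1999) and the fourth-moment expansion of de Jong (1987). This leaves eight conditions, which are checked with four moment lemmas. The components are then recombined according to the behavior of $nh_n$.

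We prove the same theorem under the same hypotheses, and keep from that argument only the computation of the variance. We work directly with the summands of $U_n$, which are indexed by pairs of observations. In a sum of products of such terms, each additional overlapping factor costs at most a constant times
$$\rho_n:=\frac1n+\frac1{n^2h_n}.$$
The variance of $U_n$ is also of order $\rho_n$. The errors in a Taylor expansion of the characteristic function are then of order $\sqrt{\rho_n}$, whichever term of $\rho_n$ is larger. The whole proof consists of Section 2.2 and Sections A.1 and A.2 of the Supplementary Material. The only probabilistic limit theorem it uses is Lévy's continuity theorem.

The same bound gives the other principal result of Delatte (2026), the convergence rate of the unbiased variance estimator (Propositions 4.1 and 4.2 there). An algebraic identity replaces five further lemmas. We also add two complements that the main proof does not need. One corrects the uniform version of the theorem. The other covers densities that are constant on their support, which Delatte (2026) excludes throughout. We do not revisit that paper's results on plug-in, bootstrap, and subsampling estimators.

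### 1.2 Literature overview

Normal limits for second-order U-statistics with $n$-dependent kernels have been proved in several ways. Hall (1984) and de Jong (1987) apply martingale limit theory to the degenerate component. Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) condition on a binning of the sample. Döbler and Peccati (2019) combine exchangeable pairs with product formulas and contraction estimates, and they also treat uniformly distributed points.

The closest earlier result is that of Jammalamadaka and Janson (1986), who derive the joint limit of the Hoeffding components from moment expansions indexed by multigraphs. Källberg and Seleznjev (2012, Theorem 2) use it to obtain the normal limits of $U_n$ in all three regimes, for the indicator kernel and densities in $L^3$. Each of these routes rests on a separate and substantial limit theorem, which the proof below avoids.

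Our tools are classical. Deleting the summands that depend on a given one is the local method of Stein (1972). We use it in the characteristic-function form of Tikhomirov (1980) and Bolthausen (1982). Barbour and Eagleson (1985) and Barbour, Karoński, and Ruciński (1989) developed the method for sums indexed by overlapping sets. Bounding neighboring summands in conditional mean is an idea of Mikhailov (1991); see also Chapter 6 of Janson, Łuczak, and Ruciński (2000). The representation of the unbiased variance estimator as a square minus an average over disjoint pairs appears in Wang and Lindsay (2014). Our contribution is to observe that these ideas reduce both results on $U_n$ to one elementary estimate. We know of no earlier proof of these results along these lines, and we assume no theorem from the works just cited.

### 1.3 Notations

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, $\rightsquigarrow$ for convergence in distribution, $\Phi$ for the standard normal distribution function, and $\mathrm i$ for the imaginary unit. A *pair* is a two-element subset of $\{1,\dots,n\}$, and $N=\binom n2$ is the number of pairs. For pairs $a$ and $b$, the relation $a\sim b$ means $a\cap b\ne\emptyset$, which includes $a=b$. The constant $C$ may change from line to line and depends only on the density and the kernel.

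## 2 Estimator and overlapping pairs

### 2.1 Assumptions and limiting variances

Let $X_1,\dots,X_n$, $n\ge4$, be i.i.d. with density $f_0\in L^\infty$. Let $K$ be symmetric and bounded, with $\int K=1$ and $\int|uK(u)|\,du<\infty$. In particular, $K$ and $K^2$ are integrable. For bandwidths $0<h_n\to0$, set
$$k_n(x,y):=\frac1{h_n}K\Big(\frac{x-y}{h_n}\Big),\qquad k_n(x):=\mathbb E[k_n(x,X_1)],\qquad U_n:=\frac1N\sum_{i<j}k_n(X_i,X_j).$$
The limiting variances are built from
$$\sigma_L^2:=\int f_0^3-\Big(\int f_0^2\Big)^2=\operatorname{Var}f_0(X_1),\qquad \sigma_W^2:=\int f_0^2\int K^2>0.$$

**Remark 2.1.** Delatte (2026, Remark 2.3) makes the standing assumption that $f_0$ is not constant on its support, that is, $\sigma_L^2>0$. We state this assumption wherever we use it. Proposition 3.3 removes it from the normal limit.

### 2.2 The U-statistic as a sum over pairs

For a pair $a=\{i,j\}$, let $Y_a:=(k_n(X_i,X_j)-\mathbb E[U_n])/N$. Define
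$$D:=\sum_aY_a=U_n-\mathbb E[U_n],\qquad Z_a:=\sum_{b\sim a}Y_b,\qquad Q:=\sum_aY_aZ_a .$$
The $Y_a$ are centered, and families of them that involve disjoint sets of indices are independent. Conditioning on the shared observation when $|a\cap b|=1$, we find
$$N^2\,\mathbb E[Y_aY_b]=\begin{cases}0&\text{if }a\cap b=\emptyset,\\ \operatorname{Var}k_n(X_1)&\text{if }|a\cap b|=1,\\ \operatorname{Var}k_n(X_1,X_2)&\text{if }a=b.\end{cases}\tag{2.1}$$
Each pair shares exactly one index with $2(n-2)$ others. Hence
$$v_n:=\operatorname{Var}U_n=\mathbb E[Q]=\frac{2(n-2)}N\operatorname{Var}k_n(X_1)+\frac1N\operatorname{Var}k_n(X_1,X_2).\tag{2.2}$$

## 3 Moment bounds and normal limits

### 3.1 Moment bounds for overlapping pairs

The Taylor expansion produces two error terms: the fluctuation of $Q$ and the remainder
$$R:=\sum_a\mathbb E\big[|Y_a|Z_a^2\big].$$
The first lemma bounds both. The second is the usual variance expansion, as in Lemma A.1 of Delatte (2026). Both are proved in Section A.1.

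**Lemma 3.1.** *If $f_0\in L^\infty$, then $R\le C\rho_n^2$ and $\operatorname{Var}Q\le C\rho_n^3$, where $C$ depends only on $K$ and an upper bound for $\|f_0\|_\infty$.*

**Lemma 3.2.** *If $f_0\in L^\infty$, then*
$$v_n=\frac4n\sigma_L^2+\frac2{n^2h_n}\sigma_W^2+o(\rho_n).$$
*In particular, $v_n\ge(\sigma_L^2\wedge\sigma_W^2)\rho_n$ for all large $n$.*

### 3.2 Normal limit for bounded densities

The next statement is the main theorem of Delatte (2026). Its proof is in Section A.2.

**Proposition 3.1.** *Let $f_0\in L^\infty$ with $\sigma_L^2>0$. If $n^2h_n\to\infty$, then*
$$(\operatorname{Var}U_n)^{-1/2}\big(U_n-\mathbb E[U_n]\big)\rightsquigarrow\mathcal N(0,1).$$

The two complements below are proved in Section A.3. Let $\mathcal F(M,\delta)$ be the class of densities with $\|f\|_\infty\le M$ and $\sigma_L^2(f)\wedge\sigma_W^2(f)\ge\delta$, where $\delta>0$.

**Proposition 3.2.** *Let $\mathcal G\subset\mathcal F(M,\delta)$ satisfy $\sup_{f\in\mathcal G}\|f(\cdot+z)-f\|_2\to0$ as $z\to0$. If $n^2h_n\to\infty$, then*
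$$\sup_{f\in\mathcal G}\ \sup_{x\in\mathbb R}\big|P_f(D/\sqrt{v_n}\le x)-\Phi(x)\big|\to0 .$$

**Remark 3.1.** The condition on $\mathcal G$ holds on the Besov balls used for inference. Proposition 3.2 of Delatte (2026) asserts uniformity over all of $\mathcal F(M,\delta)$, but this is false. Take $K=\mathbf 1_{[-1/2,1/2]}$ and any $f\in\mathcal F(M,\delta)$. Cut $f$ along the intervals $[j/m,(j+1)/m)$, $j\in\mathbb Z$, and translate the $j$th piece by $jm$. All $L^p$ norms are preserved, so the new density lies in $\mathcal F(M,\delta)$.

Fix $n$ and let $m>h_n$. Then $U_n=0$ unless two observations fall in the same piece, which has probability at most $NM/m$. As $m\to\infty$, the standardized statistic thus has an atom of mass tending to one. The supremum over $\mathcal F(M,\delta)$ is therefore at least $1/2$ for every $n$.

**Proposition 3.3.** *Proposition 3.1 remains true when $\sigma_L^2=0$.*

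### 3.3 Normal limits for bounded densities in $B^s_{2,\infty}(\mathbb R)$

Smoothness enters only through the bias. A density in the ball of radius $B$ of the Besov space $B^s_{2,\infty}$ satisfies
$$\|f_0(\cdot+z)-f_0\|_2\le B|z|^s\qquad\text{for all }z\in\mathbb R.\tag{3.1}$$
With the rate-optimal bandwidth, we recover Corollary 3.4 of Delatte (2026). The deduction is in Section A.4.

**Corollary 3.4.** *Let $f_0\in L^\infty$ satisfy $\sigma_L^2>0$ and (3.1) with $s\in(0,1/2)$. Let $h_n=cn^{-2/(4s+1)}$ with $c>0$.*

1. *If $s>1/4$, then $\sqrt n\,(U_n-\int f_0^2)\rightsquigarrow\mathcal N(0,4\sigma_L^2)$.*

2. *If $s\le1/4$, then*
$$n^{4s/(4s+1)}\big(U_n-\mathbb E[U_n]\big)\rightsquigarrow\mathcal N\big(0,\ 4\sigma_L^2\mathbf 1_{\{s=1/4\}}+2\sigma_W^2/c\big),$$
*and $n^{4s/(4s+1)}\big|\mathbb E[U_n]-\int f_0^2\big|\le\frac12c^{2s}B^2\int|u|^{2s}|K(u)|\,du$.*

## 4 Variance estimation: unbiasedness and rate of convergence

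Write $k_a=k_n(X_i,X_j)$ for $a=\{i,j\}$. Let $\upsilon_{1,n}$, $\upsilon_{2,n}$, and $\upsilon_{3,n}$ be the averages of $k_ak_b$ over all $(a,b)$ with $|a\cap b|=1$, with $a\cap b=\emptyset$, and with $a=b$, respectively. The variance estimator of Delatte (2026) is
$$V_{U,n}:=\frac{4(n-2)\upsilon_{1,n}+2\upsilon_{3,n}-(4n-6)\upsilon_{2,n}}{n(n-1)}.$$
It nearly coincides with $Q$, which Lemma 3.1 already controls. The proof is in Section A.5.

**Proposition 4.1.** *Let $f_0\in L^\infty$ and $\gamma_n:=(2n-3)/\binom{n-2}2$. Then*
$$V_{U,n}=(1+\gamma_n)Q-\gamma_nD^2,\tag{4.1}$$
*and $\mathbb E[V_{U,n}]=\operatorname{Var}U_n$. If moreover $\sigma_L^2>0$ and $n^2h_n\to\infty$, then*
$$\mathbb E\left|\frac{V_{U,n}}{\operatorname{Var}U_n}-1\right|=O(\sqrt{\rho_n}).$$

**Remark 4.1.** With Lemma 3.2, this gives $V_{U,n}=4\sigma_L^2/n+2\sigma_W^2/(n^2h_n)+o_P(\rho_n)$. That is Proposition 4.1 of Delatte (2026), where the condition $n^2h_n\to\infty$ is misprinted as $n^2h_n\to0$. For $h_n\asymp n^{-2/(4s+1)}$, we have $\sqrt{\rho_n}\asymp n^{-1/2}\vee n^{-4s/(4s+1)}$. This gives Proposition 4.2 of that paper without its Besov assumption.

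---

# Supplementary Material

Sections A.1 and A.2 prove the main theorem. Sections A.3 to A.5 prove its complements and consequences.

## A Proofs

### A.1 Proofs of the moment bounds

*Proof of Lemma 3.1.* We have $|k_n(x,y)|\le\|K\|_\infty/h_n$ and $\mathbb E|k_n(x,X_1)|\le\|f_0\|_\infty\|K\|_1$ for all $x,y$. Both bounds also apply to $|\mathbb E[U_n]|$, so
$$|Y_{\{i,j\}}|\le\frac C{n^2h_n},\qquad \mathbb E\big[|Y_{\{i,j\}}|\,\big|\,X_i\big]\le\frac C{n^2}.\tag{A.1}$$
Let $A$ be a set of at most four indices. At most six pairs lie in $A$, and at most $4n$ pairs have exactly one index in $A$. Therefore
$$\sum_{b\subset A}|Y_b|\le\frac C{n^2h_n},\qquad \sum_{b:\,|b\cap A|=1}\mathbb E\big[|Y_b|\,\big|\,(X_i)_{i\in A}\big]\le\frac Cn.\tag{A.2}$$

Call a sequence of pairs $(a_1,\dots,a_r)$, with repetitions allowed, a *chain* if each pair after the first meets the union of its predecessors. Let $S_r$ be the sum of $\mathbb E|Y_{a_1}\cdots Y_{a_r}|$ over all chains of length $r$. By (A.1), $S_1\le C$. For $r\le3$, conditioning on the observations indexed by $A=a_1\cup\dots\cup a_r$ and summing over $a_{r+1}$ with (A.2) gives $S_{r+1}\le C\rho_nS_r$. Thus $S_3\le C\rho_n^2$ and $S_4\le C\rho_n^3$.

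Expanding $Z_a^2$ gives the first claim:
$$R=\sum_a\sum_{b\sim a}\sum_{b'\sim a}\mathbb E\big[|Y_a|Y_bY_{b'}\big]\le S_3.\tag{A.3}$$
Next, $\operatorname{Var}Q$ is the sum of $\operatorname{cov}(Y_aY_b,Y_{a'}Y_{b'})$ over all $a\sim b$ and $a'\sim b'$. Such a covariance vanishes unless $a'$ or $b'$ meets $a\cup b$, in which case $(a,b,a',b')$ or $(a,b,b',a')$ is a chain. It is at most $\mathbb E[Y_aY_bY_{a'}Y_{b'}]$, because the means in (2.1) are nonnegative. Hence
$$\operatorname{Var}Q\le2\sum_{\text{chains}}\big|\mathbb E[Y_{a_1}Y_{a_2}Y_{a_3}Y_{a_4}]\big|\le2S_4.\tag{A.4}$$
This is the second claim. □

*Proof of Lemma 3.2.* For $G\in\{K,K^2\}$, let $f_G(x):=\int G(u)f_0(x-h_nu)\,du$. Minkowski's inequality, continuity of translation in $L^2$, and dominated convergence give
$$\Big\|f_G-f_0\int G\Big\|_2\le\int|G(u)|\,\|f_0(\cdot-h_nu)-f_0\|_2\,du\to0.\tag{A.5}$$
Since $f_0$ is bounded, $f_G(X_1)\to f_0(X_1)\int G$ in mean square. Therefore
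$$\operatorname{Var}k_n(X_1)=\operatorname{Var}f_K(X_1)\to\sigma_L^2,$$
$$h_n\operatorname{Var}k_n(X_1,X_2)=\mathbb E[f_{K^2}(X_1)]-h_n\big(\mathbb E[f_K(X_1)]\big)^2\to\sigma_W^2.$$
Substituting in (2.2) proves the lemma. □

### A.2 Proof of the normal limit

*Proof of Proposition 3.1.* The variable $D-Z_a$ involves only pairs disjoint from $a$, so it is independent of the centered variable $Y_a$. Thus, for every real $u$,
$$\sum_a\mathbb E\big[Y_a\,e^{-\mathrm iuZ_a}\,e^{\mathrm iuD}\big]=0.$$
Applying $|e^{-\mathrm ix}-1+\mathrm ix|\le x^2/2$ with $x=uZ_a$ gives
$$\big|\mathbb E\big[(D-\mathrm iuQ)e^{\mathrm iuD}\big]\big|\le u^2R/2 .$$
Replacing $Q$ by its mean $v_n$ changes the left side by at most $|u|\sqrt{\operatorname{Var}Q}$.

Let $\varphi$ be the characteristic function of $D/\sqrt{v_n}$ and take $u=t/\sqrt{v_n}$. Then $\mathbb E[(D-\mathrm iuv_n)e^{\mathrm iuD}]=-\mathrm i\sqrt{v_n}\,(\varphi'(t)+t\varphi(t))$, so
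$$|\varphi'(t)+t\varphi(t)|\le(t^2+|t|)\,\varepsilon_n,\qquad\text{where }\ \varepsilon_n:=\frac R{v_n^{3/2}}+\frac{\sqrt{\operatorname{Var}Q}}{v_n}.$$
Integrating the derivative of $e^{x^2/2}\varphi(x)$ from $0$ to $t$ yields
$$\big|\varphi(t)-e^{-t^2/2}\big|=\Big|\int_0^te^{(x^2-t^2)/2}\big(\varphi'(x)+x\varphi(x)\big)\,dx\Big|\le(|t|^3+t^2)\,\varepsilon_n.\tag{A.6}$$
Since $\sigma_L^2>0$, Lemmas 3.1 and 3.2 give $\varepsilon_n=O(\sqrt{\rho_n})$, which tends to zero because $n^2h_n\to\infty$. Lévy's continuity theorem completes the proof. □

### A.3 Proofs of the complements

*Proof of Proposition 3.2.* Let $\omega(z):=\sup_{f\in\mathcal G}\|f(\cdot+z)-f\|_2\le2\sqrt M$. On $\mathcal G$, the integral in (A.5) is at most $\int|G(u)|\,\omega(h_nu)\,du$, which tends to zero. So Lemma 3.2 holds uniformly on $\mathcal G$, as does Lemma 3.1, and $\sup_{\mathcal G}\varepsilon_n\to0$. By (A.6), the normal limit holds along every sequence of densities $f_n\in\mathcal G$. Since $\Phi$ is continuous, the distribution functions converge uniformly in $x$ along each such sequence. This is the claim. □

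*Proof of Proposition 3.3.* Inequality (A.6) does not use $\sigma_L^2>0$, and Lemma 3.2 still gives $1/(n^2h_n)\le Cv_n$ for large $n$. It suffices to sharpen Lemma 3.1 to
$$R\le C\rho_nv_n,\qquad\operatorname{Var}Q\le C\rho_n^2v_n,\tag{A.7}$$
for then $\varepsilon_n\le C\rho_n/\sqrt{v_n}\le C\big(\sqrt{h_n}+(n^2h_n)^{-1/2}\big)\to0$. The sums in (A.3) and (A.4) run over chains of length $r=3$ and $r=4$. We split them by the number of indices a chain covers.

If a chain covers at most $r$ indices, one of its pairs lies in the union of its predecessors. At that step of the recursion only the first bound in (A.2) is needed, so the step costs $C/(n^2h_n)\le Cv_n$ instead of $C\rho_n$. Summing over the position of the step, these chains contribute at most $C\rho_n^{r-2}v_n$.

The other chains cover $r+1$ indices, so their pairs are the edges of a tree. There are at most $Cn^{r+1}$ of them. Choose two leaves of the tree; in (A.3), choose the indices of $b$ and $b'$ that lie outside $a$. Let $g(x):=(k_n(x)-\mathbb E[U_n])/N$. Integrating out the two leaves replaces their two factors by $g(X_i)g(X_j)$, where $i$ and $j$ are vertices of the remaining tree, possibly equal.

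Now use $|g(X_i)g(X_j)|\le g(X_i)^2+g(X_j)^2$. Integrate the absolute values of the remaining $r-2$ factors by (A.1), leaf by leaf toward $i$ for the first square and toward $j$ for the second. Each term is thus at most $Cn^{-2(r-2)}\mathbb E[g(X_1)^2]$ in absolute value. By (2.2), $\mathbb E[g(X_1)^2]\le Cn^{-3}v_n$. The trees therefore contribute at most $Cn^{2-r}v_n\le C\rho_n^{r-2}v_n$, which proves (A.7). □

### A.4 Proof of the limits under smoothness

*Proof of Corollary 3.4.* We bound the bias as in Delatte (2026). Since $\mathbb E[U_n]=\int K(u)\int f_0(x-h_nu)f_0(x)\,dx\,du$ and $\int K=1$,
$$\mathbb E[U_n]-\int f_0^2=-\frac12\int K(u)\,\|f_0(\cdot-h_nu)-f_0\|_2^2\,du.$$
By (3.1), the absolute bias is at most $\frac12B^2h_n^{2s}\int|u|^{2s}|K(u)|\,du$. Here $h_n^{2s}=c^{2s}n^{-4s/(4s+1)}$, which is $o(n^{-1/2})$ when $s>1/4$. Since $n^2h_n=cn^{8s/(4s+1)}\to\infty$, the limits follow from Proposition 3.1 and Lemma 3.2. □

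### A.5 Proof for the variance estimator

*Proof of Proposition 4.1.* Each pair is disjoint from $N':=\binom{n-2}2=N-(2n-3)$ pairs. Sorting the terms of $U_n^2$ by $|a\cap b|$ gives
$$NU_n^2=2(n-2)\upsilon_{1,n}+N'\upsilon_{2,n}+\upsilon_{3,n},$$
so $V_{U,n}=U_n^2-\upsilon_{2,n}$. Subtracting a constant $\mu$ from every $k_a$ adds $\mu^2-2\mu U_n$ to both $U_n^2$ and $\upsilon_{2,n}$, and leaves their difference unchanged. Taking $\mu=\mathbb E[U_n]$, we obtain
$$V_{U,n}=D^2-\frac N{N'}\sum_{a\cap b=\emptyset}Y_aY_b=D^2-(1+\gamma_n)(D^2-Q).$$
This is (4.1). Unbiasedness follows from $\mathbb E[Q]=\mathbb E[D^2]=v_n$. Finally, $\gamma_n=O(1/n)$, so Lemmas 3.1 and 3.2 give
$$\mathbb E\Big|\frac{V_{U,n}}{v_n}-1\Big|\le(1+\gamma_n)\frac{\sqrt{\operatorname{Var}Q}}{v_n}+2\gamma_n=O(\sqrt{\rho_n}).$$
□
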